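# A FINITE TEST FOR THE EXACT ORDER OF NEWTON'S METHOD AND ITS VARIANTS FOR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a system of equations, the error equation of one step gives only a lower bound for the order of an iterative method. We say that an iteration has order at least $p$ if $\|e_k\|\le (C\|e_0\|)^{\delta p^k}$ for some $C,\delta>0$ and all small initial errors. For analytic iterations that converge at least quadratically, this is equivalent to R-order at least $p$. We prove that, for a sufficiently differentiable iteration in $n$ unknowns, this property is equivalent to finitely many polynomial equations in the derivatives of order less than $p^n$ at the fixed point. We also prove that, if a smooth iteration has finite exact order $\rho$, then $k$ steps taken together have order between $\rho^{k-n+1}$ and $\rho^k$. These bounds are sharp. For Newton's method and its Simpson variants at a regular root, we obtain necessary and sufficient conditions for every prescribed order. For polynomial systems with rational coefficients, we obtain an algorithm that computes the exact order.

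AMS Mathematics Subject Classification: 65H10, 37F80, 13A18.

*Key words and phrases*: Nonlinear systems, Newton's method, quadrature formulas, exact order of convergence, finite determinacy, valuations.

## 1. Introduction

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$, and let $\alpha$ be a regular root of the system

$$F(X)=0, \tag{1}$$

that is, a root at which $F'(\alpha)$ is nonsingular. Many variants of Newton's method for (1) come from quadrature formulas [5,8,12]. Cordero and Torregrosa [5] introduced two variants based on the closed and open Simpson formulas, and obtained order three under the hypothesis

$$F''(\alpha)=0. \tag{2}$$

Noor and Waseem [12] showed that this hypothesis is superfluous. They also remarked that (2) raises the order of Newton's method to three and that of the two variants to five. This leads to a general question: *which conditions on the derivatives at the root are necessary and sufficient for a given method to have a given order?*

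For $n=1$, the answer is read from the first nonzero term of the error equation. For systems this rule fails. One Newton step for

$$x_1+x_1x_2=0,\qquad x_2+x_1^M=0\qquad (M\ge2)$$

has a nonzero quadratic error term. Yet the exact order at the origin is $(1+\sqrt{1+4M})/2$, and so it depends on the $M$th derivative. The exact order is a limit over infinitely many steps, and cancellations may occur at any of them. It is therefore not clear that finitely many derivatives, or finitely many steps, determine it.

The closest earlier results belong to complex dynamics. Let $\nu_k$ be the order of vanishing of the error after $k$ steps. Favre and Jonsson [7] proved, for dominant holomorphic germs in two variables, that $\rho=\lim\nu_k^{1/k}$ is a quadratic integer and that $\nu_k\ge\delta\rho^k$. Their constant $\delta>0$ depends on the germ. Gignac and Ruggiero [9] showed that $\nu_k$ then eventually satisfies a linear recurrence. Explicit estimates for skew products are given in [15], and an extension to two-dimensional regular local rings in [16]. The corresponding questions in higher dimension were raised in [1].

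In this paper, we find a constant $\delta$ that depends only on the order and the dimension, and we use it to answer the question above.

- For a sufficiently differentiable iteration, order at least $p$ is equivalent to an explicit finite system of polynomial equations in the derivatives of order less than $p^n$ (Theorem 3.1).
- For a smooth iteration of finite exact order $\rho$, we have $\rho^{k-n+1}\le\nu_k\le\rho^k$ for all $k$ (Theorem 3.2).
- For Newton's method, and for the Simpson variants under (2), we determine exactly how many derivatives of $F$ are needed (Theorem 3.3). For example, cubic convergence of Newton's method is decided by the derivatives up to order $(3^n+1)/2$, and not by fewer.
- For polynomial systems with rational coefficients, the exact order of these methods at a regular root is computable (Theorem 3.4).

The use of invariant valuations is due to Favre and Jonsson [7], and we rely on the description of valuation spaces in [4,10]. We add two ideas. First, we look for a valuation adapted to the iteration together with an indeterminate perturbation. Second, we use the algebraic dependence of $n+1$ consecutive leading terms to show that a perturbation which does not affect them for $n$ steps never does. The arithmetic property of $\rho$ asked for in [1] and the comparison with the R-order serve here as tools, and we prove them where they are needed.

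## 2. Iterative methods

Take a quadrature formula on $[0,1]$ with nodes $t_l$ and weights $b_l$, and apply it to $F'$ on the segment from $X$ to its Newton point. This gives the iteration $X_{k+1}=G(X_k)$, where

$$Y=X-F'(X)^{-1}F(X),\qquad L=\sum_l b_lF'\big((1-t_l)X+t_lY\big),\qquad G(X)=X-L^{-1}F(X). \tag{3}$$

**Algorithm 2.1** (Newton's method). Use (3) with the single node $0$ and weight $1$.

**Algorithm 2.2** [5]. Use (3) with nodes $0,\frac12,1$ and weights $\frac16,\frac23,\frac16$.

**Algorithm 2.3** [5]. Use (3) with nodes $\frac14,\frac12,\frac34$ and weights $\frac23,-\frac13,\frac23$.

For $d\ge2$, put

$$\kappa_d=d\sum_l b_l(1-t_l)^{d-1}-1 .$$

For Algorithm 2.1, $\kappa_d=d-1$. The remainder of each of the other two formulas is a nonzero multiple of the fourth derivative of the integrand at an interior point. For them, $\kappa_d=0$ if $d\le4$ and $\kappa_d\ne0$ if $d\ge5$.

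Our main results concern general iterations over $\mathbb K=\mathbb R$ or $\mathbb C$. *Smooth* means $C^\infty$ over $\mathbb R$ and holomorphic over $\mathbb C$. We write $G^k$ for the $k$-fold composition, and $e_k=X_k-\alpha$.

**Definition 2.1.** Let $G$ be defined near a fixed point $\alpha\in\mathbb K^n$, and let $p>1$. We say that $G$ has *order at least $p$* if there are $C,\delta>0$ such that, for every $X_0$ close enough to $\alpha$, all iterates are defined and

$$\|e_k\|\le (C\|e_0\|)^{\delta p^k},\qquad k=0,1,2,\dots \tag{4}$$

The *exact order* $\rho(G)$ is the supremum of these $p$, or $1$ if there are none.

An error equation $e_{k+1}=O(\|e_k\|^p)$ gives (4) with $\delta=1$. In turn, (4) implies that the R-order [13] is at least $p$, which means that $\liminf_k(-\ln\|e_k\|)^{1/k}\ge p$ for all $X_0$ near $\alpha$.

For an integer $c\ge1$ and a real $p\ge c$, define

$$\sigma(p)=1+(p-c)(1+p+\dots+p^{n-2}),\qquad N(p)=p\,\sigma(p). \tag{5}$$

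The sum is empty if $n=1$. The integer $c$ will be an order already known from the error equation of one step. The function $N$ increases strictly from $N(c)=c$ to infinity. Moreover $\sigma(p)\le p^{n-1}$ and $N(p)\le p^n$, with equality when $c=1$.

A *weak Perron number* is a real algebraic integer $\mu\ge1$ whose conjugates all have modulus at most $\mu$. Only finitely many of degree at most $n$ lie below a given bound, since the coefficients of their minimal polynomials are bounded. For $p>1$, let $p_-$ be the largest one of degree at most $n$ with $p_-<p$, and put

$$k_*=\min\{k\ge1:\ (p/p_-)^k>p^{n-1}\}. \tag{6}$$

This number depends only on $n$ and $p$. If $p$ is an integer, the algebraic norm of $p-p_-$ is a nonzero integer. Hence $p-p_-\ge(2p)^{1-n}$, and $k_*\le\lceil n(2p)^n\ln p\rceil$.

## 3. Convergence analysis

We first record the form of the error equation for the three algorithms.

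**Lemma 1.** *Let $F$ be of class $C^m$, $m\ge3$, near a regular root $\alpha$. For each of Algorithms 2.1–2.3,*

$$G(\alpha+e)=\alpha+P(e)+O(\|e\|^m),$$

*where $P$ is a polynomial map of degree less than $m$. Its coefficients are fixed polynomials over $\mathbb Q$ in the entries of $F'(\alpha)^{-1}F^{(j)}(\alpha)$, $2\le j<m$. All terms of $P$ have degree at least $c$, where*

- *$c=2$ for Algorithm 2.1;*
- *$c=3$ for Algorithms 2.2 and 2.3;*
- *$c=5$ for Algorithms 2.2 and 2.3 when (2) holds.*

*Proof.* Multiplying $F$ by a nonsingular matrix does not change $G$, so we may assume that $\alpha=0$ and $F'(0)=I$. Replacing $F$ by its Taylor polynomial $e+\sum_{2\le d<m}F_d(e)$, with $F_d$ homogeneous of degree $d$, changes $L$ by $O(\|e\|^{m-1})$ and $G$ by $O(\|e\|^m)$. After this replacement, Neumann series for the inverses in (3) give the assertion about the coefficients. Finally,

$$L\,G(e)=Le-F(e)=\sum_d\kappa_dF_d(e)+O(\omega\|Y\|\|e\|),$$

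where $\omega$ bounds $\|F''\|$ on the ball of radius $\|e\|$. We always have $Y=O(\|e\|^2)$. Under (2), we have $Y=O(\|e\|^3)$ and $\omega=O(\|e\|)$. □

To follow cancellations through many steps, we use valuations. A *valuation* on $\mathbb K[x]=\mathbb K[x_1,\dots,x_n]$ assigns a number $v(a)\in[0,\infty)$ to each nonzero polynomial, vanishes on nonzero constants, and satisfies

$$v(ab)=v(a)+v(b),\qquad v(a+b)\ge\min\{v(a),v(b)\},\qquad v(0)=\infty .$$

An example is $\operatorname{ord}$, the order of vanishing at $0$. The value of a vector or an ideal is the least value of its components or elements. We put $\mathfrak m=(x_1,\dots,x_n)$.

The ring of leading terms of $v$ is the graded domain

$$\operatorname{gr}_v=\bigoplus_{d\ge0}\{a:v(a)\ge d\}/\{a:v(a)>d\}.$$

Any $n+1$ nonzero homogeneous elements of it are algebraically dependent over $\mathbb K$. Indeed, polynomials representing them satisfy a nontrivial relation, and we may take its part of lowest weight. A nonzero homogeneous element of positive degree is transcendental over $\mathbb K$.

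If new variables $\xi$ are given positive weights, then $v$ extends to the valuation

$$\sum_\gamma a_\gamma\xi^\gamma\longmapsto\min_\gamma\{v(a_\gamma)+\text{weight of }\xi^\gamma\}, \tag{7}$$

whose graded ring is $\operatorname{gr}_v[\xi]$.

For $\mathbb K=\mathbb R$, we call $v$ *real* if no nonempty sum of squares of nonzero elements of $\operatorname{gr}_v$ vanishes. Equivalently, its residue field is formally real. This property is preserved by (7) and by restriction to subrings.

Let $\mathcal V$ be the set of valuations with $v(\mathfrak m)=1$, required to be real if $\mathbb K=\mathbb R$, with the topology of pointwise convergence. Every $v\in\mathcal V$ satisfies $v\ge\operatorname{ord}$.

We recall the following facts from [10, Sections 3 and 4]; see also [4, Section 1]. Let $\mathfrak a_0=\mathfrak m,\mathfrak a_1,\dots,\mathfrak a_{n-1}$ be ideals contained in $\mathfrak m$ and containing a power of $\mathfrak m$. By Hironaka's theorem, they have a common log resolution $\pi:\mathcal X\to\mathbb A^n_{\mathbb K}$ that is an isomorphism away from $0$. Thus $\mathcal X$ is smooth, and each ideal becomes a divisor supported on the simple normal crossing divisor $\pi^{-1}(0)$.

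A *stratum* $Z$ is an irreducible component of an intersection of $s\le n$ components of this divisor. Let $z_1,\dots,z_s$ be their local equations. Weights $u_1,\dots,u_s>0$ define a *monomial valuation* on $Z$. Its value at $a$ is the least $u\cdot\beta$ such that $z^\beta$ occurs in the expansion of $a\circ\pi$ along $Z$.

The monomial valuations with $v(\mathfrak m)=1$ form a compact polyhedron, with one simplex for each stratum. There is a continuous retraction $R$ from all valuations with $v(\mathfrak m)=1$ onto this polyhedron. It assigns to $v$ the weights $v(z_i)$ on the smallest stratum containing the centre of $v$, and it satisfies

$$R(v)\le v,\qquad R(v)(\mathfrak a_k)=v(\mathfrak a_k)\quad(0\le k<n). \tag{8}$$

Let $\Delta$ be the part of the polyhedron that lies in $\mathcal V$.

**Lemma 2.** *We have $R(\mathcal V)=\Delta$, and every continuous map $\Delta\to\Delta$ has a fixed point. If a stratum carries a point of $\Delta$, then its $\mathbb K$-points are Zariski dense in it.*

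*Proof.* Suppose first that $\mathbb K=\mathbb R$. A monomial valuation on $Z$ is real exactly when the function field of $Z$ is formally real. In that case the real points are dense in $Z$, by the Artin–Lang theorem [3].

A regular local ring with formally real residue field has a formally real field of fractions [3]. Strata are smooth. Hence every stratum containing the centre of a real valuation has a formally real function field. It follows that $\Delta$ is a union of closed simplices and that $R(\mathcal V)=\Delta$. Over $\mathbb C$, these assertions are immediate.

We now use a contraction of the kind familiar from Berkovich's work [2]. For $1\le\tau<\infty$, let $v_\tau(a)$ be the value of $a(x+\xi)$ under (7), with each $\xi_i$ of weight $\tau$. Thus

$$v_\tau(a)=\min_\beta\{v(\partial^\beta a)+\tau|\beta|\}.$$

Put $v_\infty=v$. Then $v_\tau\in\mathcal V$ depends continuously on $(v,\tau)\in\mathcal V\times[1,\infty]$, and $v_1=\operatorname{ord}$. So $R(v_\tau)$ contracts $\Delta$ to a point, and the Lefschetz fixed point theorem applies. □

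The next lemma is the reason why $n$ steps control all later steps.

**Lemma 3.** *Let $S$ be a domain containing $\mathbb K$, and let $\theta:S\to S[\xi]$ be a homomorphism of $\mathbb K$-algebras. Let $h_0,\dots,h_n\in S$ be algebraically dependent over $\mathbb K$, with each $h_k$ transcendental. Suppose that $\theta h_k=h_{k+1}$ for $k<n$. Then $h_n$ lies in a subalgebra $A\subseteq S$ such that $\theta(A)\subseteq A$ and $\theta$ is injective on $A$.*

*Proof.* Choose a shortest block $h_i,\dots,h_j$ of consecutive elements that is algebraically dependent. Then $i<j$, and both $h_i,\dots,h_{j-1}$ and $h_{i+1},\dots,h_j$ are algebraically independent. Hence $\theta$ is injective on $B=\mathbb K[h_i,\dots,h_{j-1}]$.

Let $A$ consist of the elements of $S$ that are algebraic over the field of fractions of $B$. It contains $h_j$, so $\theta(B)\subseteq A$. A nonzero $h\in A$ satisfies a relation $\sum_l\beta_lh^l=0$ with $\beta_l\in B$ and $\beta_0\ne0$. Applying $\theta$, we get

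$$\sum_l\theta(\beta_l)(\theta h)^l=0,\qquad \theta(\beta_0)\ne0 .$$

Thus $\theta h$ is nonzero and algebraic over $A$. A polynomial of positive degree in $\xi$ is not algebraic over $S$. Therefore $\theta h\in S$, and so $\theta h\in A$. Finally, $h_n=\theta^{n-i}h_i\in A$. □

In Lemmas 4–6, we fix an integer $c\ge1$, a real $p>c$, the number $N=N(p)$, and a polynomial map $P:\mathbb K^n\to\mathbb K^n$ whose terms have degree at least $c$. Put

$$\psi(a)=a(P(x)+\xi),\qquad \xi=(\xi_1,\dots,\xi_n).$$

Let $\tilde v$ denote the extension (7) in which each $\xi_i$ has weight $N$.

**Lemma 4.** *For a suitable log resolution, there are $w\in\Delta$ and $\mu\in[c,N]$ such that*

$$\mu\,w(a)\le\tilde w(\psi a)\le N\operatorname{ord}a\qquad\text{for all }a\in\mathbb K[x]. \tag{9}$$

*If $\mu<p$, then $\mu$ is a weak Perron number of degree at most $n$, and there is an index $\iota$ such that the components $a_k=(P^k)_\iota$ satisfy*

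$$w(a_k)=\mu^k,\qquad \tilde w(\psi a_k-a_{k+1})>\mu^{k+1}\qquad\text{for all }k\ge0. \tag{10}$$

*Proof.* *Step 1: a fixed point.* Choose an integer $\ell>N^n$. For $0\le k<n$, let $\mathfrak a_k$ be generated by $\mathfrak m^\ell$ and the components of $P^k$. Take a log resolution of these ideals.

Setting $x=0$ shows that $\psi$ is injective. Hence $Tv=\tilde v\circ\psi$ is a valuation for each $v\in\mathcal V$, and it is real when $v$ is. Also

$$Tv(\mathfrak m)=\min\{v(P),N\}\in[c,N].$$

By Lemma 2, the continuous map $v\mapsto R\big(Tv/Tv(\mathfrak m)\big)$ has a fixed point $w\in\Delta$. Put $\mu=Tw(\mathfrak m)$. Then (8) gives the first inequality of (9), together with

$$Tw(\mathfrak a_k)=\mu\,w(\mathfrak a_k),\qquad 0\le k<n. \tag{11}$$

If $a\neq0$, then for some $\beta$ with $|\beta|=\operatorname{ord}a$, the coefficient of $\xi^\beta$ in $\psi a$ has a nonzero constant term. This gives the second inequality of (9).

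The part of $\psi a$ that is free of $\xi$ is $a\circ P$. Hence $w(a\circ P)\ge\mu w(a)$, and so

$$w(P^k)\ge\mu^k,\qquad \tilde w(\psi P^k)\ge\mu^{k+1}\qquad(k\ge0). \tag{12}$$

From now on, assume that $\mu<p$.

*Step 2: the first $n$ steps.* Put $E_k=\psi P^k-P^{k+1}$. Then $E_0=\xi$, and $E_k=P(\psi P^{k-1})-P(P^k)$ for $k\ge1$. The two arguments of $P$ differ by $E_{k-1}$, and both have value at least $\mu^k$ by (12). Since all terms of $P$ have degree at least $c$,

$$\tilde w(E_k)\ge\tilde w(E_{k-1})+(c-1)\mu^k .$$

For $k<n$, the inequalities $c\le\mu<p$ give

$$\mu^{k+1}-(c-1)(\mu+\dots+\mu^k)=\mu+(\mu-c)(\mu+\dots+\mu^k)\le N(\mu)<N .$$

Consequently

$$\tilde w(E_k)\ge N+(c-1)(\mu+\dots+\mu^k)>\mu^{k+1},\qquad 0\le k<n. \tag{13}$$

We claim that $w(P^k)=\mu^k$ for $k\le n$. This holds for $k=0$. If it holds for some $k<n$, then $\mu^k<\ell$, and (11) gives $\tilde w(\psi P^k)=\mu^{k+1}$. By (13), $w(P^{k+1})=\mu^{k+1}$, which proves the claim.

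Choose $\iota$ with $w(a_n)=\mu^n$. Since $w(a_0)\ge1$ and $w(a_{k+1})\ge\mu w(a_k)$, we have $w(a_k)=\mu^k$ for all $k\le n$.

*Step 3: all later steps.* Let $S=\operatorname{gr}_w$. By (9), $\psi$ induces a homomorphism $\theta:S\to S[\xi]$, which sends the class of $a$ in degree $d$ to the class of $\psi a$ in degree $\mu d$. Let $h_k$ be the class of $a_k$ in degree $\mu^k$. For every $k$, setting $\xi=0$ in $\theta h_k$ gives $h_{k+1}$.

By Step 2, $h_0,\dots,h_n$ are nonzero and $\theta h_k=h_{k+1}$ for $k<n$. So Lemma 3 applies and gives a subalgebra $A$. By induction on $k\ge n$, we have $0\ne h_k\in A$ and $\theta h_k=h_{k+1}$. This is (10).

*Step 4: the number $\mu$.* We use the value group, as in [6,7]. If $u_1,\dots,u_s$ are the weights of $w$, then (10) gives $\mu^k=\sum_i\beta_{ki}u_i$ with integers $\beta_{ki}\ge0$. Thus $\mathbb Z[\mu]\subseteq\sum_i\mathbb Zu_i$, so $\mu$ is an algebraic integer of degree at most $s\le n$. Extend any embedding $\chi:\mathbb Q(\mu)\to\mathbb C$ to a $\mathbb Q$-linear map on $\sum_i\mathbb Qu_i$. Then

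$$|\chi(\mu)|^k\le\mu^k\max_i\frac{|\chi(u_i)|}{u_i}\qquad\text{for all }k,$$

and hence $|\chi(\mu)|\le\mu$. □

We now turn these facts into error estimates. Let $G$ be any map, not necessarily continuous, such that

$$G(\alpha+e)=\alpha+P(e)+O(\|e\|^N). \tag{14}$$

**Lemma 5.** *Let $\mu$ be as in Lemma 4, and put $q=\min\{\mu,p\}$.*

(i) *We have $\operatorname{ord}P^k\ge q^{k+1}/N$ for all $k$. If $q>1$, then $G$ has order at least $q$, with $\delta=q/N$.*

(ii) *If $\mu<p$, then for each $k$ there are $C_k>0$ and arbitrarily small $e_0\ne0$ with $\|e_k\|\ge C_k\|e_0\|^{\mu^k}$. In particular, $\rho(G)=\mu$.*

*Proof.* Introduce vector variables $\xi^{(0)},\xi^{(1)},\dots$, and define $\Phi_0=x$ and $\Phi_{k+1}=P(\Phi_k)+\xi^{(k)}$. Then $\Phi_k$ takes the value $e_k$ when $x=e_0$ and $\xi^{(j)}=e_{j+1}-P(e_j)$.

Let $W$ be the extension (7) of $w$ in which the components of $\xi^{(j)}$ have weight $Nq^j$. Let $\Psi$ be the substitution $x\mapsto P(x)+\xi^{(0)}$, $\xi^{(j)}\mapsto\xi^{(j+1)}$. Then $\Phi_{k+1}=\Psi\Phi_k$, and (9) gives $W(\Psi b)\ge qW(b)$ for every polynomial $b$. Therefore

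$$W(\Phi_k)\ge q^k. \tag{15}$$

(i) By (9), $w\le(N/q)\operatorname{ord}$. So every monomial $x^\beta\prod_j(\xi^{(j)})^{\gamma_j}$ of $\Phi_k$ satisfies

$$\frac Nq|\beta|+\sum_jNq^j|\gamma_j|\ge q^k. \tag{16}$$

Setting all $\xi^{(j)}=0$ proves the first assertion.

Let $q>1$. Then $\operatorname{ord}P^k\to\infty$, so $P'(0)$ is nilpotent. Choose a norm on $\mathbb C^n$ with $\|P'(0)\|\le1/4$. For small $r>0$, we have $\|P(x)\|\le r/2$ whenever $\|x\|\le r$, and

$$\|G(\alpha+e)-\alpha-P(e)\|\le\frac r2\Big(\frac{\|e\|}r\Big)^N\qquad(e\in\mathbb K^n,\ \|e\|\le r). \tag{17}$$

Thus $\|\Phi_k\|\le r$ whenever $\|x\|\le r$ and all $\|\xi^{(j)}\|\le r/2$. For such arguments, consider

$$z\longmapsto \exp(q^kz)\,\Phi_k\Big(\exp(-Nz/q)\,x,\ \big(\exp(-Nq^jz)\,\xi^{(j)}\big)_{j<k}\Big).$$

By (16), this finite exponential sum is bounded for $\operatorname{Re}z\ge0$. Its norm is at most $r$ on the imaginary axis, and hence on the whole half-plane. So, for $0<\tau\le1$,

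$$\|x\|\le r\tau^{N/q},\quad \|\xi^{(j)}\|\le\frac r2\tau^{Nq^j}\ \ (j<k)\quad\Longrightarrow\quad\|\Phi_k\|\le r\tau^{q^k}.$$

Take $\tau=(\|e_0\|/r)^{q/N}$. Induction using (17) gives

$$\|e_k\|\le r\,(\|e_0\|/r)^{q^{k+1}/N}.$$

Since $r$ may be taken arbitrarily small, the assertion follows in any norm.

(ii) Here $q=\mu$. We have

$$(\Phi_{k+1})_\iota-a_{k+1}=\Psi\big((\Phi_k)_\iota-a_k\big)+(\Psi a_k-a_{k+1}).$$

So (10) and induction give

$$W\big((\Phi_k)_\iota-a_k\big)>\mu^k. \tag{18}$$

Let $Z$ be the stratum of $w$. Choose an affine open set $U\subseteq\mathcal X$ meeting $Z$, with étale coordinates $z=(z',z'')$, such that $z'=(z_1,\dots,z_s)$ and $Z\cap U=\{z'=0\}$. Put $\Lambda=(Z\cap U)\times\mathbb A^s$. If $w(a)\ge d$, identify the class of $a$ in degree $d$ with the regular function

$$[a]_d(y,\zeta)=\sum_{u\cdot\beta=d}\frac{\partial_{z'}^\beta(a\circ\pi)(y)}{\beta!}\,\zeta^\beta,\qquad (y,\zeta)\in\Lambda. \tag{19}$$

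This embeds $S$ in $\mathbb K[\Lambda]$.

Given a $\mathbb K$-point $(y,\zeta)$ and a small $t>0$, consider the point near $y$ with coordinates $z_i=t^{u_i}\zeta_i$ for $i\le s$, and $z''=z''(y)$. Let $x(t)$ be its image under $\pi$. Then

$$a(x(t))=t^d\big([a]_d(y,\zeta)+o(1)\big)\qquad(t\to0).$$

Start the iteration at $e_0=x(t)$. By (14), (15) and induction, $e_j=O(t^{\mu^j})$ and $e_{j+1}-P(e_j)=O(t^{N\mu^j})$ for each fixed $j$. Then (18) gives

$$(e_k)_\iota=t^{\mu^k}\big(h_k(y,\zeta)+o(1)\big). \tag{20}$$

Since $h_k\ne0$, Lemma 2 lets us choose the point so that $h_k(y,\zeta)\neq0$. As $e_0=O(t)$, this proves the inequality in (ii).

If $G$ had order at least $p'>\mu$, this inequality would contradict (4) as soon as $\delta (p')^k>\mu^k$. Together with (i), this shows that $\rho(G)=\mu$. □

For analytic maps, the lower bound also holds along individual sequences. In two variables, a result of this kind is contained in [7].

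**Lemma 6.** *Suppose that $G$ is analytic, $c\ge2$ and $\mu<p$. Then $(-\ln\|e_k\|)^{1/k}\to\mu$ for almost every $X_0$ near $\alpha$.*

*Proof.* Take $\alpha=0$ and keep the notation of the last two proofs. We regard $\Lambda$ as a complex affine variety. It is irreducible; for $\mathbb K=\mathbb R$, this is because it has a smooth real point.

Sadullaev's inequality [14] states the following. For a nonempty open set $O$ and a compact set $K$ in an irreducible complex affine variety, there is $C$ such that $\sup_K|h|\le C^{\deg h}\sup_O|h|$ for all polynomials $h$.

In (19), terms of $a$ of degree greater than $d$ contribute nothing, because $w\ge\operatorname{ord}$. Also $|\beta|\le d/\min u_i$, and each $\partial_{z_i}$ raises degrees on $U$ by a bounded amount. Hence $h_k$ is represented on $\Lambda$ by a polynomial of degree $O(\mu^k)$.

The field of fractions of $A$ is a subfield of $\mathbb K(\Lambda)$, so it is generated by a finite tuple $b$ of elements of $A$. Since $\theta$ is injective on $A$, the tuples $b$ and $\theta b$ satisfy the same polynomial relations. They therefore define dominant maps from $\Lambda$ to the same irreducible variety. By generic smoothness, there are a nonempty open $O\subset\Lambda$ and a compact $K\subset\Lambda$ with $b(O)\subseteq(\theta b)(K)$.

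Each $h\in A$ is a rational function of $b$, and $\theta h$ is the same rational function of $\theta b$. By continuity, $\sup_O|h|\le\sup_K|\theta h|$. Let $\Omega\subset\Lambda$ be any nonempty, relatively compact open set. Two applications of Sadullaev's inequality give

$$\sup_\Omega|h_k|\le\exp(C\mu^k)\sup_\Omega|h_{k+1}|\qquad(k\ge n).$$

As $\mu\ge2$, it follows that $\sup_\Omega|h_k|\ge\exp(-C'\mu^k)$.

Extend $G$ to a small complex ball $\mathcal B$ about $0$ that it maps into itself, and let $\mathcal B'$ be a smaller concentric ball. Put $g_k=(G^k)_\iota$. Choose a small polydisc in the coordinates $(z',z'')$, centred on $Z$, that $\pi$ maps into $\mathcal B'$. Identify it with a set $\Omega\subset\Lambda$ by putting $\zeta=z'$.

Relations (14) and (20) now also hold at complex points. So $h_k$ is the part of weight $\mu^k$ in the expansion of $g_k\circ\pi$. Averaging over the rotations $z_j\mapsto\exp(i\vartheta u_j)z_j$, $j\le s$, against $\exp(-i\vartheta\mu^k)$ gives

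$$\sup_{\mathcal B'}|g_k|\ge\sup_\Omega|h_k|\ge\exp(-C'\mu^k).$$

The negative plurisubharmonic functions $\mu^{-k}\ln|g_k|$ are therefore bounded in $L^1_{\rm loc}(\mathcal B)$. Thus $\sum_{k\ge1}k^{-2}\mu^{-k}\ln|g_k|$ is plurisubharmonic and not identically $-\infty$. It is finite outside a pluripolar set, and such a set has measure zero both in $\mathbb C^n$ and in $\mathbb R^n$ (see [11] for this theory).

Hence $-\ln\|e_k\|=O(k^2\mu^k)$ for almost every $X_0$. Lemma 5(i) gives the opposite bound. □

We can now state the test.

**Theorem 3.1.** *Let $c\ge1$ be an integer and $p>c$, and let $\sigma(p)$, $N(p)$ and $k_*$ be given by (5) and (6). Suppose that*

$$G(\alpha+e)=\alpha+P(e)+O(\|e\|^{N(p)}),$$

*where $P$ is a polynomial map whose terms have degree at least $c$ and less than $N(p)$. Then the following are equivalent.*

(a) *$G$ has order at least $p$.*

(b) *Estimate (4) holds with $\delta=1/\sigma(p)$.*

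(c) *$\operatorname{ord}P^k\ge p^k/\sigma(p)$ for every $k$.*

(d) *All coefficients of $P^{k_*}$ of degree less than $p^{k_*}/\sigma(p)$ vanish.*

*If these conditions fail, then $c\le\rho(G)=\rho(P)<p$. If $G$ is analytic and $c\ge2$, they are also equivalent to*

(e) *the R-order of the iteration at $\alpha$ is at least $p$.*

*Proof.* Take $\mu$ from Lemma 4. If $\mu\ge p$, then Lemma 5(i) gives (b) and (c), and these imply (a), (d) and (e).

Suppose that $\mu<p$. Lemma 5(ii), applied to $G$ and to $P$, gives $\rho(G)=\rho(P)=\mu$. So (a) and (b) fail. By Lemma 4, $\mu\le p_-$, and hence

$$\operatorname{ord}P^{k_*}\le w(a_{k_*})=\mu^{k_*}\le p_-^{k_*}<p^{k_*-n+1}\le p^{k_*}/\sigma(p).$$

So (c) and (d) fail. In the analytic case with $c\ge2$, (e) fails by Lemma 6. □

Condition (d) is a finite system of polynomial equations, with integer coefficients, in the coefficients of $P$. The system depends only on $n$, $c$ and $p$.

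**Theorem 3.2.** *Let $G$ be smooth near its fixed point $\alpha$. Let $\nu_k$ be the order of vanishing of $G^k-\alpha$ at $\alpha$, and let $c$ be an integer with $1\le c\le\nu_1$. Then $\rho=\rho(G)$ is finite if and only if $\nu_n$ is finite. In that case,*

$$\rho^{\,k-n+1}\le\frac{\rho^k}{\sigma(\rho)}\le\nu_k\le\rho^k\qquad\text{for all }k\ge1. \tag{21}$$

*Moreover, every smooth map with the same Taylor terms as $G$ up to degree $\lfloor N(\rho)\rfloor\le\rho^n$ then has exact order $\rho$.*

*Proof.* By Theorem 3.1, $\rho\ge c$. If $c<p<\rho$, then Theorem 3.1(b) gives $\nu_k\ge p^k/\sigma(p)$. In particular $\nu_n\ge p$, so $\rho=\infty$ implies $\nu_n=\infty$.

Let $\rho$ be finite. If $\rho>c$, letting $p$ increase to $\rho$ proves the lower bounds in (21). If $\rho=c$, they follow from $\nu_k\ge c^k$.

Now choose $p>\rho$ so close to $\rho$ that $N(p)\le\lfloor N(\rho)\rfloor+1$. Let $P$ be the Taylor polynomial of $G-\alpha$ of degree $\lfloor N(\rho)\rfloor$. By Lemma 5, the corresponding $\mu$ equals $\rho$, and $\nu_k\le\rho^k$. The last assertion follows from Theorem 3.1. □

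**Remark 3.1.** For $G(x)=(x_2,\dots,x_n,x_1^M)$, we have $\nu_k=M^{\lfloor k/n\rfloor}$ and $\rho=M^{1/n}$. The upper bound in (21) is attained when $n$ divides $k$, and the lower bounds are attained when $n$ divides $k+1$. The term $x_1^M$, which determines the order, has degree exactly $\rho^n$. Thus neither (21) nor the degree bound can be improved in general.

We return to the algorithms of Section 2.

**Theorem 3.3.** *Fix $n$, one of Algorithms 2.1–2.3, and a corresponding value of $c$ from Lemma 1. When $c=5$, consider only systems satisfying (2). Let $p>c$ and $m=\lceil N(p)\rceil$. There are finitely many polynomials over $\mathbb Q$ in the entries of*

$$F'(\alpha)^{-1}F^{(j)}(\alpha),\qquad 2\le j\le m-1,$$

*with the following property. For every $F$ of class $C^m$ with a regular root $\alpha$, the algorithm has order at least $p$ at $\alpha$ if and only if these polynomials vanish. For analytic $F$, the same equations characterize R-order at least $p$.*

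*For $c=2$ and for $c=5$, the derivatives of order at most $m-2$ do not suffice to decide whether the order is at least $p$.*

*Proof.* Substituting the coefficients from Lemma 1 into Theorem 3.1(d) gives the polynomials.

For the last assertion, let $M\ge c$ be an integer, and take $F(x)=x+Q(x)$ with

$$Q_i(x)=x_1^{c-1}x_{i+1}\quad(i<n),\qquad Q_n(x)=x_1^M. \tag{22}$$

If $c=5$, this system satisfies (2) at $0$. Let $\lambda\ge c$ be the solution of $N(\lambda)=M$. We show that the exact order at $0$ is $\lambda$.

Put $u_1=1$ and $u_{i+1}=\lambda u_i-(c-1)$. Then $u_{i+1}-u_i=\lambda^{i-1}(\lambda-c)\ge0$, so $u_n=\sigma(\lambda)$ and $\lambda u_n=M$. With $D_t=\operatorname{diag}(t^{u_i})$, we obtain $Q(D_tx)=D_{t^\lambda}Q(x)$. Consequently

$$D_{t^\lambda}^{-1}Q'(D_tx)D_{t^\lambda}=Q'(x)D_{t^{\lambda-1}}\longrightarrow0\qquad(t\to0),$$

locally uniformly in $x$.

The Newton point of $X=D_tx$ satisfies $(I+Q'(X))Y=Q'(X)X-Q(X)$. So $D_{t^\lambda}^{-1}Y$ is bounded, and the nodes in (3) have the form $D_t\big((1-t_l)x+o(1)\big)$. From $L\,G(X)=LX-F(X)$ and Euler's identity, we get

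$$G(D_tx)=D_{t^\lambda}\big(H(x)+o(1)\big),\qquad H_i=\kappa_{\deg Q_i}\,Q_i ,$$

locally uniformly in $x$. All the factors $\kappa_{\deg Q_i}$ are nonzero in the cases considered. Iterating gives

$$G^k(D_tx)=D_{t^{\lambda^k}}\big(H^k(x)+o(1)\big).$$

The choice $x=(1,\dots,1)$ shows that $\nu_k\le\lambda^k$. Every point of maximum norm $t^{u_n}$, with $t<1$, equals $D_tx$ for some $\|x\|_\infty\le1$. This shows that $\nu_k\ge\lambda^k/u_n$. By Theorem 3.2, the exact order is $\lambda$.

The systems (22) with $M=m-1$ and $M=m$ have the same derivatives at $0$ up to order $m-2$. Since $m-1<N(p)\le m$, the first has exact order less than $p$. The second has exact order at least $p$, and so satisfies condition (a) of Theorem 3.1. □

**Theorem 3.4.** *There is an algorithm which, given a polynomial system with rational coefficients, a regular real root (specified as a vector of algebraic numbers), and one of Algorithms 2.1–2.3, computes the exact order. This order equals the R-order, and it is returned as an algebraic number or as $\infty$.*

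*Proof.* The two orders agree by Theorem 3.1. The map $G$ is rational and defined at $\alpha$, so we can decide whether $G^n\equiv\alpha$. If so, the order is infinite.

Otherwise, Taylor expansion yields $\nu_n<\infty$, and (21) gives $\rho\le\nu_n$. By Lemmas 4 and 5, $\rho$ belongs to the finite, computable list of weak Perron numbers of degree at most $n$ that do not exceed $\nu_n$. For $k\ge n$, (21) gives

$$\nu_k^{1/k}\le\rho\le\nu_k^{1/(k-n+1)},$$

and both bounds tend to $\rho$. Compute $\nu_n,\nu_{n+1},\dots$ until only one number on the list lies between the bounds. □

**Remark 3.2.** For a map that is not analytic, failure of the test excludes the uniform estimate (4). We do not claim that it excludes R-order $p$. For Algorithms 2.2 and 2.3 without (2), we do not claim that the number of derivatives in Theorem 3.3 is the least possible.

## 4. Examples

All orders in this section are exact values.

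**Example 4.1.** For Newton's method and $p=3$, formula (5) gives $N(3)=(3^n+3)/2$. For $n=1,2,3,4$, the highest derivative needed to decide cubic convergence therefore has order $2,5,14,41$, respectively. When $n=1$, the test reduces to (2).

**Example 4.2.** Take $n=2$ in (22). For $c=2$, the order of Newton's method solves $\rho(\rho-1)=M$. For $c=5$, the order of either Simpson variant solves $\rho(\rho-4)=M$. Table 4.1 lists some cases. Its third row shows that (2) is not necessary for cubic convergence of Newton's method.

**Table 4.1.** Order of one step and exact order at the origin.

| System $F$ | Algorithm | $\nu_1$ | $\rho$ |
|---|---|---|---|
| $(x_1+x_1x_2,\ x_2+x_1^3)$ | 2.1 | 2 | $(1+\sqrt{13})/2\approx2.303$ |
| $(x_1+x_1x_2,\ x_2+x_1^5)$ | 2.1 | 2 | $(1+\sqrt{21})/2\approx2.791$ |
| $(x_1+x_1x_2,\ x_2+x_1^6)$ | 2.1 | 2 | $3$ |
| $(x_1+x_1^4x_2,\ x_2+x_1^6)$ | 2.2, 2.3 | 5 | $2+\sqrt{10}\approx5.162$ |
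| $(x_1+x_1^4x_2,\ x_2+x_1^{12})$ | 2.2, 2.3 | 5 | $6$ |

**Example 4.3.** For the system

$$\exp(x_1^2)-\exp(\sqrt2\,x_1)=0,\qquad x_1-x_2=0,$$

the computational order $5.1$ is reported in [12] for both Simpson variants. The first coordinate evolves independently of the second. Its error equation at the origin begins with $\frac23x_1^3$, $\frac{161}{720}x_1^5$ and $\frac{1273}{5760}x_1^5$ for Algorithms 2.1, 2.2 and 2.3, respectively. After one step, the two coordinates are equal. The exact orders are therefore $3$, $5$ and $5$, and the excess in $5.1$ is transient. The fourth row of Table 4.1 shows that a similar value can be the true order.

## 5. Conclusion

For a sufficiently differentiable iteration in $n$ unknowns, order at least $p$ in the sense of (4) is equivalent to finitely many polynomial equations in the derivatives of order less than $p^n$. For Newton's method and the Simpson variants, these equations replace the sufficient condition (2) by a necessary and sufficient one, for every $p$. For analytic systems, they characterize the R-order. The test is finite because the constant $\delta$ in (4) can be chosen independently of the system. The equations in Theorem 3.1(d) are very numerous, and it remains open to find an economical set of them.
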